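# Constant-Factor Optimality of Periodic FCFS for AoI Violation Probability in Non-Preemptive Work-Conserving Tandems of Identical Log-Concave Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic sampling with first-come-first-serve (FCFS) queues is the simplest way to operate a status-update network. Champati, Al-Zubaidy and Gross asked how far its minimum Age of Information (AoI) violation probability can be from the optimum. We answer this question for the time-average violation probability on $N$ links in tandem whose service times are i.i.d. with a log-concave density. At an explicit sampling rate, periodic FCFS is within an absolute constant factor of every causal non-preemptive policy with work-conserving relays. This class allows packet replacement and sampling with instantaneous feedback from the whole network. The constant does not depend on $N$, the age limit or the service distribution, and the proof determines the optimum up to absolute constants. If relays may also idle, FCFS loses at most a factor $O(\min\{N,\ln(e/V)\})$, where $V$ is the optimum. For exponential service and fixed $N$, the ratio to the work-conserving optimum tends to exactly $e$ as the age limit grows. An absolute constant also holds for two different, stochastically ordered log-concave links, against a work-conserving relay with a unit buffer.

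## I. Introduction

A networked controller needs recent measurements. Their freshness is measured by the Age of Information (AoI), the time since the newest delivered update was generated [2]. In safety-critical applications the natural objective is the *violation probability*: the fraction of time during which AoI exceeds an age limit $d$.

Champati, Al-Zubaidy and Gross [1] studied this objective for a periodic source and FCFS queues in tandem. They derived upper bounds and minimized them to obtain heuristic sampling rates. In their simulations, the best FCFS performance was close to that of last-generated-first-served queues with a unit buffer (LGFS-Unit Buffer), in which an arriving packet replaces the waiting one. They concluded by asking how large the gap between FCFS and the optimum can be.

There are reasons to expect a large gap. The violation probability is exponentially sensitive to delay, and FCFS serves every stale packet at every hop. A fixed loss per hop would produce a ratio exponential in the number of hops. A periodic source also cannot react to congestion. We show that, for identical log-concave links, all these effects together cost only a constant factor.

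Our starting point is the union bound of [1]. Its terms that involve exactly two packets do not depend on the sampling rate. They describe a slow packet that blocks its successor, which is then slow as well. We prove that no non-preemptive work-conserving policy avoids this event unless it samples too rarely. We also prove that, at a suitable rate, everything else that happens under FCFS has at most comparable probability.

The contributions are as follows. All policies are causal and non-preemptive.

- For any number of identical log-concave links and any age limit, we determine the minimum violation probability over work-conserving policies up to absolute constants. Periodic FCFS attains it up to such a constant (Theorem 1).
- For the same links, allowing relays to idle gains at most a factor logarithmic in the target probability, and at most $O(N)$ (Corollary 1).
- For two stochastically ordered log-concave links, periodic FCFS is within an absolute constant of every work-conserving policy with a unit buffer at the relay (Theorem 2).
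- For a fixed number of identical exponential links, we find the exact asymptotics of the optima as $d\to\infty$. The ratio of FCFS to LGFS-Unit Buffer tends to $e$, and feedback gives no further first-order gain (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV develops the tools. Sections V and VI treat the $N$-hop and heterogeneous two-hop systems. Section VII treats exponential service and shows that the hypotheses cannot simply be dropped. Section VIII concludes.

## II. Related Work

The choice of an update rate for FCFS queues goes back to [2], which considered average AoI. For a single queue, AoI distributions were derived in [3], [4], and violation probabilities were studied in [5], [6]. Decay rates for periodic multi-source systems appear in [7]. The max-plus bounds of [1] have a min-plus counterpart in [8], and sharper delay bounds for tandems are given in [9]. These works analyze specified disciplines.

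The closest optimality results are those of Bedewy, Sun and Shroff [10]. For given generation times and buffer sizes, they show that non-preemptive LGFS is stochastically optimal among non-preemptive work-conserving policies. For new-better-than-used service times, they bound its distance from the optimal *average* AoI by an additive term linear in the number of hops. They neither evaluate the optimal tail nor bound the loss of FCFS. Optimal sampling with feedback was solved for one link in [11], and tail-risk criteria with preemption are treated in [12]. Constant-factor guarantees for average and peak AoI under interference appear in [13]. To our knowledge, no earlier work bounds the ratio asked about in [1] for a tandem.

We use several standard ideas: the path representation of FCFS tandems [14], exponential tilting with a prefactor as in Bahadur and Rao [15], and the second-moment method. The comparison of residual and fresh service times is also used in [10].

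## III. System Model and Problem Statement

Packets cross links $1,\dots,N$ in order, and node $k$ holds those waiting for link $k$. Node 1 is the source and the other nodes are relays. The network starts empty. Each link serves one packet at a time.

Except in Section VI and the geometric example of Section VII, service times are i.i.d. with a law $F$ on $(0,\infty)$ that has a log-concave density. Examples are the exponential, Erlang and uniform laws and their shifts. We write $\bar x$ for the mean, $b\le\infty$ for the right end of the support, and $S_n$ for a sum of $n$ independent service times.

A *policy* decides when to generate packets and which packets to serve or discard. It may use the past of the whole network and private randomness. It does not know the duration of an unfinished service, and it may not interrupt one.

A policy is *work-conserving* if, whenever a packet reaches a relay at time $t$, the outgoing link begins some service at the first instant from $t$ onward at which it is free. The source may idle. FCFS, FCFS with a unit buffer, and LGFS-Unit Buffer are work-conserving under any sampling rule.

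Let $\Delta(t)$ be the AoI at the destination. Let $D(u)$ be the first delivery time of a packet generated at or after $u$. As in [1, Lemma 2], $\Delta(u+d)>d$ exactly when $D(u)>u+d$. We then call $u$ *violating*. For a periodic source, $\mathbb P\{\Delta(t)>d\}$ depends on the phase of $t$, so we use the time average

$$V(\pi)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P\{D(u)>u+d\}\,du .$$

Let $V_F(T)$ and $V_L(T)$ be its values under FCFS and LGFS-Unit Buffer with sampling period $T$. Let $V_F^*$ and $V_L^*$ be their infima over $T>0$. Let $V^*_{wc}$ be the infimum over work-conserving policies and $V^*_{np}$ the infimum over all policies. Then

$$V^*_{np}\le V^*_{wc}\le\min\{V_F^*,V_L^*\}.$$

The question of [1] concerns $V_F^*/V_L^*$. We bound the larger ratio $V_F^*/V^*_{wc}$.

Log-concavity is preserved by convolution and by exponential tilting. If $Z$ has a log-concave density and variance $s^2$, then:

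- **(L1)** Its density is at most $1/s$ [16, Lemma 5.5].
- **(L2)** Each side of its mean has probability at least $1/e$ [16, Lemma 5.4].
- **(L3)** $|\mathbb E(Z-\mathbb EZ)^3|\le 2s^3$ [17, Lemma 2].

The tail of a service time $X$ is also log-concave. This gives the new-better-than-used property

$$\mathbb P\{X>r+x\mid X>r\}\le\mathbb P\{X>x\},\qquad r,x\ge0. \tag{1}$$

The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line.

## IV. AoI Violation Probability Analysis

### A. Periodic FCFS

Give the tagged packet index $0$. A *path* $\gamma$ of order $v\ge0$ is specified by links $1=l_0\le l_1\le\dots\le l_v\le l_{v+1}=N$. For $0\le i\le v$, it contains the services of packet $-v+i$ on links $l_i,\dots,l_{i+1}$. Let $X(\gamma)$ be the sum of these $N+v$ service times. There are $\binom{N+v-1}{v}\le N^v$ paths of order $v$.

Iterating the FCFS recursion shows that the delay of the $n$th packet has the law of $\max_{v(\gamma)<n}(X(\gamma)-v(\gamma)T)$; see [1], [14]. Letting $n\to\infty$ and averaging over the phase gives

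$$V_F(T)=\frac1T\int_0^T\mathbb P\Big\{\sup_\gamma\,[X(\gamma)-v(\gamma)T]>d-x\Big\}\,dx. \tag{2}$$

The path of order zero alone contributes $H(T)/T$, where

$$H(T)=\int_0^T\mathbb P\{S_N>d-x\}\,dx .$$

### B. Arbitrary Policies

Fix a stopping time $\tau$. Call a packet *new* if it enters link 1 strictly after $\tau$, and *old* otherwise. Let $X'_k$ be the duration of the first service of a new packet on link $k$. Let $D_k$ be its completion time, with $D_k=\infty$ if there is no such service.

We may draw $X'_1,\dots,X'_N$ independently at time $\tau$ and hide them until they are used. Every other service time is drawn when its service begins. This construction does not change the law of the system. With $D_0=\tau$, non-preemption gives

$$D_k\ge D_{k-1}+X'_k. \tag{3}$$

We call $\tau$ a *start* if link 1 begins a service at time $\tau$. The first lemma says that a policy pays either for a start or for the absence of one.

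**Lemma 1.** *Let $T,\delta,B>0$. Suppose that at every start $\tau$, conditionally on the past,*

$$\int_0^\delta\mathbb P\{D_N-\tau>d+x\}\,dx\ge B .$$

*Then $V(\pi)\ge\min\{H(T),B\}/(T+\delta)$.*

*Proof.* Consider a window $[w,w+T+\delta]$. Suppose first that link 1 begins no service in $[w,w+T]$. Apply (3) with $\tau=w+T$. Every $u\in[w,w+T]$ has $D(u)\ge w+T+\sum_kX'_k$. Hence the conditional expected length of the violating set in the window is at least $H(T)$.

Otherwise let $\tau$ be the first start in $[w,w+T]$. For $0<x\le\delta$ we have $D(\tau+x)\ge D_N$, so that expected length is at least $B$. Summing over consecutive windows proves the lemma. ∎

The next lemma is the main step of the lower bound. An old packet may be discarded before it can block the new one. However, the link is then occupied by another old packet, which can take over the blocking role.

For $r\ge0$, define a law $\nu_r$ on pairs as follows. Choose one of the intervals $[0,r]$ and $(r,\infty)$ with its probability under $F$. Then draw two independent samples from $F$ conditioned on that interval. Both marginals of $\nu_r$ equal $F$.

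**Lemma 2.** *Let $\tau$ be a start of a work-conserving policy, and condition on the past at $\tau$. There are random variables $Y_1,\dots,Y_N$ and increasing $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_N$ with the following properties.*

1. *$Y_1\sim F$. The variables $Y_1,\dots,Y_k,X'_1,\dots,X'_{k-1}$ are $\mathcal G_k$-measurable, and $X'_k,\dots,X'_N$ are i.i.d. with law $F$ given $\mathcal G_k$.*
2. *For $k<N$, the conditional law of $(X'_k,Y_{k+1})$ given $\mathcal G_k$ is $\nu_{r_k}$ for some $\mathcal G_k$-measurable $r_k$.*
3. *$D_N-\tau\ge\max_{1\le l\le N}Z_l$, where $Z_l=\sum_{k\le l}Y_k+\sum_{k\ge l}X'_k$.*

*In particular, each $Z_l$ has the law of $S_{N+1}$.*

*Proof.* We construct times $P_k\ge\tau+Y_1+\dots+Y_k$ with the following property:

$(*)$ An old packet leaves link $k$ at time $P_k$, and no new packet has entered link $k$ before $P_k$.

Let $Y_1$ be the duration of the service begun at $\tau$, and put $P_1=\tau+Y_1$.

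Suppose $P_k$ has been constructed. Let $\mathcal G_k$ be generated by the history before $P_k$, the durations of all services begun before $P_k$, and $Y_1,\dots,Y_k,X'_1,\dots,X'_{k-1}$. By $(*)$, none of $X'_k,\dots,X'_N$ has been used by the network before $P_k$. None is used in the construction of $P_k$ either. This gives property 1.

For $k<N$, let $r_k$ be the remaining time at $P_k$ of a service begun on link $k+1$ before $P_k$. Put $r_k=0$ if no such service is in progress. Any such service is of an old packet, and $r_k$ is $\mathcal G_k$-measurable.

**Case 1: $X'_k>r_k$.** By $(*)$, $D_k\ge P_k+X'_k>P_k+r_k$. So no new packet has reached node $k+1$ by time $P_k+r_k$. Work conservation forces link $k+1$ to begin serving an old packet at that time. The duration $W$ of this service has law $F$ given $\mathcal G_k$ and $X'_k$. Put $P_{k+1}=P_k+r_k+W$. Let $Y_{k+1}$ be the quantile at level $F(W)$ of the law $F$ conditioned on $(r_k,\infty)$. By (1), $Y_{k+1}\le r_k+W$.

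**Case 2: $X'_k\le r_k$.** Then $r_k>0$. Put $P_{k+1}=P_k+r_k$, and draw $Y_{k+1}$ independently from $F$ conditioned on $[0,r_k]$.

In both cases old packets occupy link $k+1$ throughout $[P_k,P_{k+1})$, and one leaves at $P_{k+1}$. Thus $(*)$ persists. Moreover $P_{k+1}\ge P_k+Y_{k+1}$, and property 2 holds by construction.

By $(*)$ we have $D_l\ge P_l+X'_l$, and (3) then gives property 3. Finally, $Z_l$ consists of $Y_1$, one prescribed member of each pair $(X'_k,Y_{k+1})$, and $X'_N$. Each of these has law $F$ given the preceding ones. ∎

### C. A Two-Sided Chernoff Bound

The usual Chernoff bound can lose an unbounded factor, so we need a sharper form. Let $S$ be a sum of finitely many independent variables with log-concave densities. Let $\theta>0$ satisfy $M_S=\mathbb Ee^{\theta S}<\infty$. The *tilted law* of $S$ has density $e^{\theta S}/M_S$ with respect to the original law. Write $m_S$ and $\sigma_S^2$ for its mean and variance, and put $\Gamma_S=\sqrt{1+\theta^2\sigma_S^2}$.

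**Lemma 3.** *For every real $y$,*

$$\mathbb P\{S>y\}\le e^{-\theta y}M_S/\Gamma_S .$$

*If $0\le y-(m_S-1/\theta)\le1/(10\theta)$, then also $\mathbb P\{S>y\}\ge e^{-\theta y}M_S/(20\Gamma_S)$.*

*Proof.* Subtract an independent exponential variable of rate $\theta$ from a tilted copy of $S$. The difference has the log-concave density

$$g(y)=\theta e^{\theta y}\,\mathbb P\{S>y\}/M_S .$$

Its mean is $m_S-1/\theta$ and its standard deviation is $\Gamma_S/\theta$. The upper bound is now (L1).

For the lower bound, rescale $g$ to mean zero and variance one. By (L1), (L2) and Chebyshev's inequality, each of $[-3,0]$ and $[1/10,3]$ has mass at least $1/e-1/10-1/9>3/20$. Each interval therefore contains a point of density at least $1/20$. By log-concavity, the density is at least $1/20$ on $[0,1/10]$. Scaling back and using $\Gamma_S\ge1$ completes the proof. ∎

## V. $N$-Hop Scenario

If $d\ge(N+1)b$, then (2) gives $V_F(b)=0$; compare [1, Corollary 1]. We therefore assume $0<d<(N+1)b$.

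Let $\Lambda(s)=\ln\mathbb Ee^{sX}$. By log-concavity, $\Lambda$ is finite exactly on an interval $(-\infty,s_{\max})$ with $s_{\max}>0$. It tends to infinity at $s_{\max}$ if that endpoint is finite. In all cases $\Lambda'(s)\uparrow b$ as $s\uparrow s_{\max}$. Hence there is a unique $\theta>0$ with

$$(N+1)\Lambda'(\theta)-1/\theta=d .$$

Put $M=e^{\Lambda(\theta)}$, $\sigma^2=\Lambda''(\theta)$ and $a=\theta\sigma$, and define

$$\Gamma=\sqrt{1+Na^2},\qquad K=1+N\min\{1,a^2\},\qquad p=\frac{e^{-\theta d}M^{N+1}}{\Gamma}.$$

Up to constants, $p$ is the probability that a given two-packet path exceeds $d$. The number $K$ counts how many of the $N$ such paths are effectively distinct.

Let $A=2e^{20}$, and define the sampling period $T^*$ by

$$H(T^*)=AKp/\theta. \tag{4}$$

This equation has a unique solution, since $H$ is continuous, convex, unbounded and zero at the origin.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $N\ge1$, every $F$ with a log-concave density and every $0<d<(N+1)b$,*

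$$c\,\frac{Kp}{\theta T^*}\le V^*_{wc}\le V_F^*\le V_F(T^*)\le2A\,\frac{Kp}{\theta T^*}.$$

*Consequently $V_F^*\le CV^*_{wc}\le CV_L^*$ for all $d>0$.*

We first record two consequences of Lemma 3. Put $\delta=1/(10\theta)$. Since $\Gamma_{S_{N+1}}\le\sqrt2\,\Gamma$,

$$\mathbb P\{S_{N+1}>d+\delta\}\ge\frac{e^{-1/10}\,p}{20\sqrt2}\ge\frac p{32}. \tag{5}$$

Also $\mathbb P\{S_N>d-x\}\le pe^{\theta x}/M$. Integrating this bound and using (4) gives

$$e^{\theta T^*}\ge AKM,\qquad\text{and hence}\qquad\theta T^*\ge1. \tag{6}$$

### A. Upper Bound for FCFS

A direct union bound over paths of order $v$ costs $N^v$. The next lemma replaces $N$ by a constant multiple of $K$.

**Lemma 4.** *Let $C_0=e^{20}$. For every $v\ge1$ and every real $y$,*

$$\mathbb P\Big\{\max_{v(\gamma)=v}X(\gamma)>y\Big\}\le(C_0K)^v\,e^{-\theta y}M^{N+v}/\Gamma .$$

*Proof.* See Appendix A. ∎

Use Lemma 4 in (2) with $y=d-x+vT$, and integrate over $x$. This gives

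$$V_F(T)\le\frac{H(T)}T+\frac{C_0Kp}{\theta T}\sum_{v\ge1}\big(C_0KMe^{-\theta T}\big)^{v-1}. \tag{7}$$

At $T=T^*$ the ratio of the series is at most $1/2$, by (6). Together with (4), this proves the upper bound in Theorem 1.

### B. Lower Bound for Work-Conserving Policies

Lemma 2 supplies $N$ ways to violate the age limit. We must show that the policy cannot make them coincide.

**Lemma 5.** *Let $\kappa=\frac14(1-e^{-a/16})^2$. If $r\ge0$ and $(X,Y)\sim\nu_r$, then $\mathbb Ee^{\theta(X+Y)/2}\le(1-\kappa)M$.*

*Proof.* Write $Y=Y_-$ on $\{X\le r\}$ and $Y=Y_+$ on $\{X>r\}$. Here $Y_-$ and $Y_+$ have the two conditional laws and are independent of $X$. If one interval has probability zero, its variable may be chosen arbitrarily. Since both marginals are $F$,

$$M-\mathbb Ee^{\theta(X+Y)/2}=\tfrac12\,\mathbb E\Big[e^{\theta X}\big(1-e^{\theta(Y-X)/2}\big)^2\Big].$$

Under its tilted law, $X$ has density at most $1/\sigma$ by (L1). With tilted probability at least $1/2$, it is therefore at distance at least $\sigma/8$ from both $Y_-$ and $Y_+$. On that event the square is at least $(1-e^{-a/16})^2$. So the right-hand side is at least $\kappa M$. ∎

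*Proof of the lower bound in Theorem 1.* Fix a start and use the variables of Lemma 2. Let $n=\lceil N/2\rceil$, and put $E_l=\{Z_l>d+\delta\}$ for $1\le l\le n$. By (5), $\mathbb P(E_l)\ge p/32$.

For $l\le m\le n$, write

$$\frac{Z_l+Z_m}2=U+\sum_{k=m}^NX'_k,\qquad U=\sum_{k=1}^lY_k+\sum_{k=l}^{m-1}\frac{X'_k+Y_{k+1}}2 .$$

Successive conditioning and Lemma 5 give $\mathbb Ee^{\theta U}\le M^m(1-\kappa)^{m-l}$. The variable $U$ is $\mathcal G_m$-measurable. The remaining sum is independent of $\mathcal G_m$ and has at least $N/2$ terms. Applying Lemma 3 to that sum, conditionally on $\mathcal G_m$, gives

$$\mathbb P(E_l\cap E_m)\le\mathbb P\{(Z_l+Z_m)/2>d\}\le\sqrt2\,p\,(1-\kappa)^{m-l}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P\Big(\bigcup_lE_l\Big)\ge\frac{\big(\sum_l\mathbb P(E_l)\big)^2}{\sum_{l,m}\mathbb P(E_l\cap E_m)}\ge\frac{(np/32)^2}{\sqrt2\,p\,n\min\{n,2/\kappa\}}\ge cKp .$$

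The last step uses $\kappa\ge c\min\{1,a^2\}$. Thus Lemma 1 applies with $T=T^*$ and $B=cKp\delta$. Since $\delta\le T^*$ by (6), equation (4) yields $V(\pi)\ge cKp/(\theta T^*)$. ∎

*Remark 1:* The constants produced by this proof are very large, and we have not tried to optimize them. The content of Theorem 1 is that they do not depend on $N$, $F$ or $d$. Section VII gives the exact limiting constant for exponential service.

### C. Relays That May Idle

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$V_F^*\le C\min\{N,\ \ln(e/V^*_{np})\}\,V^*_{np}.$$

*Proof.* At a start of any policy, $D_N-\tau\ge Y_1+\sum_kX'_k$, where $Y_1$ is the duration of the service begun at $\tau$. Lemma 1 and (5) give $V^*_{np}\ge cp/(\theta T^*)$. Hence $V_F^*\le CKV^*_{np}$, and clearly $K\le2N$.

By (L3), the function $(\Lambda'')^{-1/2}$ is 1-Lipschitz. Therefore

$$\theta\Lambda'(\theta)-\Lambda(\theta)=\int_0^\theta s\Lambda''(s)\,ds\ge\frac{\theta^2}{2(1/\sigma+\theta)^2}\ge\frac{\min\{1,a^2\}}8 .$$

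The equation defining $\theta$ now gives $p\le e^{1-(K-1)/8}$. By Theorem 1 and (6), $V^*_{np}\le2AKp\le Ce^{-K/16}$. Hence $K\le C\ln(e/V^*_{np})$. ∎

## VI. Extension to the Heterogeneous Two-Hop Scenario

The sensor–controller–actuator model of [1] has two links with different service laws. We allow any two log-concave laws of which one is stochastically larger. This includes exponential links with arbitrary rates, and Erlang links with a common shape and arbitrary rates.

**Theorem 2.** *Let $N=2$, and let the links have independent service times whose laws $F_1,F_2$ have log-concave densities and are stochastically ordered, in either direction. Then $V_F^*\le CV(\pi)$ for every $d>0$ and every work-conserving policy $\pi$ whose relay has a unit buffer. In particular, $V_F^*\le CV_L^*$.*

*Proof.* See Appendix B. ∎

When the second link is the slower one, the construction of Lemma 2 is not available. The proof shows instead that the packet entering that link cannot be much fresher than a typical packet leaving the first link.

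## VII. Application Examples: Exponential and Geometric Service

### A. Exponential Service

The queue-management simulations of [1] use identical exponential links. For these links we obtain sharp constants.

**Theorem 3.** *Fix $N\ge1$, let all service times be exponential with mean one, and put*

$$q(d)=\frac{d^Ne^{-d}}{(N-1)!\,\ln d}.$$

*As $d\to\infty$,*

$$V_F^*\sim V_F(\ln d)\sim e\,q(d),\qquad V_L^*\sim V^*_{wc}\sim q(d).$$

*Proof.* See Appendix C. ∎

Thus packet replacement gains a factor that tends to $e$ for every fixed number of hops. In particular, the constant in $V_F^*\le CV_L^*$ cannot be smaller than $e$. The asymptotically optimal FCFS utilization $1/\ln d$ is consistent with the slow decrease reported in [1, Remark 3].

*Remark 2:* Preemption must be excluded from Theorem 1. On one exponential link, restarting with a fresh packet every $T$ time units gives violation probability at most $e^{T-d}$. For fixed $T$ this is $o(q(d))$.

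### B. Geometric Service

The hypothesis of a log-concave density cannot be weakened to (1). Take $N=1$ and $d=2$. Let the service time be geometric on $\{1,2,\dots\}$ with a small error probability $\varepsilon$, so that (1) holds.

Suppose the source sends a fresh packet at each completion. The violating set during service $i$ then has length at most $X_i+X_{i+1}-2$. Hence $V^*_{wc}\le2\varepsilon/(1-\varepsilon)$.

For FCFS we use (2), which holds for any service law.

- If $T<1$, the queue is unstable and $V_F(T)=1$.
- If $T\ge1+\sqrt\varepsilon$, the path of order zero gives $V_F(T)\ge\sqrt\varepsilon/2$.
- Otherwise, take the path of order $v=\lfloor1/(2\sqrt\varepsilon)\rfloor$. If any of its services lasts more than one slot, then $X(\gamma)-vT\ge3/2$. Hence $V_F(T)\ge\frac12\big(1-(1-\varepsilon)^{v+1}\big)\ge c\sqrt\varepsilon$.

The ratio $V_F^*/V^*_{wc}$ is therefore unbounded as $\varepsilon\to0$.

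## VIII. Conclusion and Future Work

On identical log-concave links, periodic FCFS at a suitable rate is within an absolute constant of the best non-preemptive work-conserving policy. This holds for every number of hops and every age limit. For exponential links and fixed $N$, the ratio tends to $e$ as the age limit grows. These results answer the question of [1] for such networks and explain its simulation findings.

We do not know the best constant in Theorem 1, or whether the factor in Corollary 1 is needed against idling relays. Heterogeneous tandems with more than two links also remain open.

## Appendix

### A. Proof of Lemma 4

If $a>1/6$, then $N\le36K$. The claim follows from Lemma 3 and a union bound over at most $N^v$ paths. Assume from now on that $a\le1/6$, and put $\ell=\lfloor a^{-2}\rfloor$.

*Fluctuations within a block.* By (L3), $(\Lambda'')^{-1/2}$ is 1-Lipschitz. For $|s|\le2\theta$ we have $|s-\theta|\le3\theta\le1/(2\sigma)$. Hence $\Lambda''(s)\le4\sigma^2$ wherever $\Lambda$ is finite in this range. Since $\Lambda$ blows up at a finite endpoint, it follows that $s_{\max}>2\theta$. Taylor's formula gives

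$$\Lambda(\pm2\theta)\mp2\theta\bar x\le8a^2 .$$

Consider at most $\ell$ independent service times, with centered partial sums $\zeta_j=\sum_{i\le j}(X_i-\bar x)$ and $\zeta_0=0$. Let $R=\max_j\zeta_j+\max_j(-\zeta_j)$. Then $R$ bounds the centered sum over any interval of indices. The sequences $e^{\pm\theta\zeta_j}$ are submartingales. The Cauchy–Schwarz inequality and Doob's $L^2$ inequality give

$$\mathbb Ee^{\theta R}\le4e^{8\ell a^2}\le4e^8. \tag{8}$$

*Grouping the paths.* Split the links into $\lceil N/\ell\rceil\le2K$ consecutive blocks of length at most $\ell$. Classify the paths of order $v$ by the blocks that contain $l_1,\dots,l_v$. There are at most $(2K)^v$ classes. Fix a class and call these blocks *marked*.

On unmarked blocks, all paths of the class use the same services. Let $n\ge N-v\ell$ be their number and $S$ their sum.

A marked block containing $j$ of $l_1,\dots,l_v$ is visited by $j+1\le2j$ packets. The other $N+v-n$ services of a path thus belong to at most $2v$ packet–block pairs, which are determined by the class. Within each pair the path uses an interval of links. So every path of the class satisfies

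$$X(\gamma)\le S+(N+v-n)\bar x+\sum_iR_i .$$

The sum has at most $2v$ terms. They satisfy (8) and are independent of each other and of $S$.

Condition on the $R_i$, apply Lemma 3 to $S$, and use $e^{\theta\bar x}\le M$. The probability that some path of the class exceeds $y$ is at most

$$\frac{e^{-\theta y}M^{N+v}(4e^8)^{2v}}{\sqrt{1+na^2}} .$$

Finally, $\Gamma^2\le1+na^2+v\le2^v(1+na^2)$. Summing over classes proves the lemma, because $2\sqrt2\,(4e^8)^2<e^{20}$. ∎

### B. Proof of Theorem 2

Let $X_1\sim F_1$, $X_2\sim F_2$ and $X_*$ be independent, where $X_*$ has the stochastically larger of the two laws. Put $S=X_1+X_2$ and $S^+=S+X_*$. Define $H$ with $S$ in place of $S_N$. Equation (2) and Lemma 1 remain valid.

If $d\ge\operatorname{ess\,sup}S^+$, the period $\operatorname{ess\,sup}X_*$ gives $V_F=0$. Otherwise choose $\theta>0$ with $m_{S^+}-1/\theta=d$. Define $M$, $p$, $\delta$ and $T$ by

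$$M=\mathbb Ee^{\theta X_*},\qquad p=e^{-\theta d}M_SM/\Gamma_S,\qquad\delta=\frac1{10\theta},\qquad H(T)=\frac{4p}\theta .$$

As in (5) and (6), we have $\mathbb P\{S^+>d+\delta\}\ge p/32$ and $e^{\theta T}\ge4M$. In particular $T\ge\delta$, and $T\ge\mathbb EX_*$ by Jensen's inequality.

*Upper bound.* There are $v+1\le2^v$ paths of order $v$. Each consists of a copy of $S$ and $v$ further terms whose moment generating functions at $\theta$ are at most $M$. By Lemma 3, its tail at $y$ is at most $e^{-\theta y}M_SM^v/\Gamma_S$. So (7) holds with $2$ in place of $C_0K$, and

$$V_F(T)\le8p/(\theta T).$$

*Lower bound.* If link 1 is the slower link, the time $D_2-\tau$ after a start is stochastically at least $S^+$. Lemma 1 then gives $V(\pi)\ge cp/(\theta T)$.

Suppose link 2 is slower. It suffices to show that the violating set in every window $[w,w+9T]$ has expected length at least $cp/\theta$.

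If link 1 begins no service in $[w,w+T]$, the conditional expected length is at least $H(T)$, as in Lemma 1. Otherwise consider the first packet that enters link 1 in this interval. Let $[t_0,t_1]$ be the first service on link 2 that begins at or after this packet reaches the relay. By (1), the expected time from the packet's entry into link 1 until $t_1$ is at most $3\mathbb EX_*\le3T$. Hence $t_1\le w+7T$ with conditional probability at least $1/2$.

Work on that event, and condition on the history at $t_0$ and on $t_1$. Suppose that, with conditional probability at least $1/2$, link 1 begins no service in $[t_1,t_1+T]$. The argument of Lemma 1 then gives expected length at least $H(T)/2$. We may therefore assume the opposite.

Let $t_2\ge t_1$ be the next time link 2 begins a service, and let $\rho$ be the time at which that packet entered link 1. The unit buffer is empty just after $t_0$. So this packet reaches the relay after $t_0$, and $\rho\ge w$. We claim that, for all $y\ge0$,

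$$\mathbb P\{t_2-\rho>y,\ \rho\le t_1+T\}\ge\tfrac12\,\mathbb P\{X_1>y\}. \tag{9}$$

Select the first service on link 1 that is not completed by $t_0$ and begins at or after $t_1-y$. With probability at least $1/2$ it begins by $t_1+T$. Given the past when it begins, it lasts longer than $y$ with probability $\mathbb P\{X_1>y\}$. If it is already in progress at $t_0$, this probability can only be larger.

Suppose it begins by $t_1+T$ and lasts longer than $y$, so that it ends after $t_1$. There are two cases.

- Its packet is the first to reach the relay after $t_0$. Then it is served on arrival, and $t_2-\rho>y$.
- Another packet reaches the relay first. Then $t_2$ precedes the selected packet's arrival. By the selection rule, the packet served at $t_2$ has $\rho<t_1-y$. Again $t_2-\rho>y$.

In both cases $\rho\le t_1+T$, which proves (9).

A packet generated after $\rho$ cannot be delivered before link 2 has completed two services beginning at or after $t_2$. Their durations are independent of $(t_2,\rho)$ and have law $F_2$. By (9), with probability at least $\frac12\mathbb P\{S^+>d+\delta\}\ge p/64$, the whole interval $(\rho,\rho+\delta]$ is violating and lies in the window. This gives expected length at least $\delta p/64$, as required. ∎

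### C. Proof of Theorem 3

In this proof, implied constants may depend on $N$ and on the other fixed parameters. Put $\psi=d^Ne^{-d}/(N-1)!$, so that $q=\psi/\ln d$. For fixed $n$, uniformly for $y=d+O(\ln d)$,

$$\mathbb P\{S_n>y\}\sim d^{n-1}e^{-y}/(n-1)!. \tag{10}$$

Given $S_n$, its summands are uniformly distributed on a simplex. A specified summand $X$ therefore satisfies

$$\mathbb P\{X\le t\mid S_n>y\}\le nt/y. \tag{11}$$

Write $T=\ln(d/z)$. After replacing $x$ by $T-x$ in (2), a path of order $v$ causes a violation on the event

$$E_\gamma(x)=\{X(\gamma)>d+(v-1)T+x\}.$$

Fix $v$. By (10), uniformly for $0\le x\le T$ and $z$ in a compact subset of $(0,\infty)$,

$$\sum_{v(\gamma)=v}\mathbb P(E_\gamma(x))\sim\psi e^{-x}\,\frac{z^{v-1}}{v!}. \tag{12}$$

To control long paths, fix $z$ and put $\lambda=8Nz$. Apply Lemma 3 with $\theta=1-\lambda/d$. The moment generating function and the tilted standard deviation of one service both equal $d/\lambda$. For large $d$, uniformly in $j,v\ge1$ and $x\ge0$,

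$$\mathbb P\{S_{N+v}>d+(j-1)T+x\}=O\Big(\psi e^{-x/2}(d/\lambda)^{v-1}(2z/d)^{j-1}\Big). \tag{13}$$

*FCFS, upper bound.* By (13) with $j=v$, the paths of order $v\ge1$ contribute $O(\psi e^{-x/2}4^{-v})$ in total. Dominated convergence and (12) give $\limsup V_F(T)/q\le e^z/z$. At $z=1$ this equals $e$.

*FCFS, lower bound.* Fix distinct paths with $v(\gamma)\ge v(\gamma')$. Then $\gamma$ contains a service outside $\gamma'$. Conditionally on $E_\gamma(x)$, the following all hold with probability $1-o(1)$:

- that service exceeds $\sqrt d$, by (11);
- $X(\gamma)\le d+O(\ln d)$, by (10);
- the services of $\gamma'$ outside $\gamma$ sum to at most $\ln d$, by independence.

They imply $X(\gamma')\le d-\sqrt d+O(\ln d)$, so $E_{\gamma'}(x)$ fails. Hence

$$\mathbb P(E_\gamma(x)\cap E_{\gamma'}(x))=o(\psi e^{-x}).$$

Apply Bonferroni's inequality to the paths of order at most $v_0$, and then let $v_0\to\infty$. Uniformly for $z\in[1/3,6]$, this gives

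$$V_F(T)\ge(e^z/z-o(1))\,q\ge(e-o(1))\,q .$$

It remains to treat the other periods. The lower bound $H(T)/T$ from the path of order zero is nondecreasing in $T$, and is asymptotic to $3q$ at $z=1/3$. The lower bound from paths of order two is

$$\int_0^1\mathbb P\Big\{\max_{v(\gamma)=2}X(\gamma)>d+(1+s)T\Big\}\,ds .$$

It is nonincreasing in $T$, and is asymptotic to $3q$ at $z=6$. Since $3>e$, we conclude that $V_F^*\sim V_F(\ln d)\sim eq$.

*Work-conserving policies, lower bound.* Let $(X,Y)\sim\nu_r$. Treating its two intervals separately gives

$$\mathbb Ee^{(X+Y)/2}\le4+e^{-r}\cdot4e^r=8 .$$

Take $\theta=1-1/d$, so that $\mathbb Ee^{\theta X}=d$. For $l\ne m$, the average $(Z_l+Z_m)/2$ from Lemma 2 contains at least one averaged pair. Successive conditioning shows that the moment generating function of $(Z_l+Z_m)/2-X'_N$ at $\theta$ is at most $8d^{N-1}$. Also $\mathbb P\{X'_N>y\}\le e^{-\theta y}$ for all real $y$. Therefore

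$$\mathbb P\{Z_l>d,\ Z_m>d\}\le8d^{N-1}e^{1-d}=o(\psi).$$

Bonferroni's inequality and (10) now give $\mathbb P\{\max_lZ_l>d+x\}\ge(1-o(1))\psi e^{-x}$. This holds uniformly over policies and bounded $x\ge0$.

Apply Lemma 1 with fixed $\delta$ and $T=(1+\varepsilon)\ln d$. By (10), $H(T)\sim d^\varepsilon\psi$. Hence

$$\liminf V^*_{wc}/q\ge(1-e^{-\delta})/(1+\varepsilon).$$

Letting $\delta\to\infty$ and $\varepsilon\to0$ gives $\liminf V^*_{wc}/q\ge1$.

*LGFS-Unit Buffer, upper bound.* Fix $z$ and let $T=\ln(d/z)$. Shift time so that packet $n$ is generated at $nT$, and take $u=-T+x$ with $0<x\le T$. Assign independent service times to every packet of negative index on every link. On each link, use label $0$ for the first service of any packet of nonnegative index.

Trace backwards from the service labelled $0$ on link $N$. If a service began when its predecessor on the same link ended, move to that predecessor. Otherwise it began on its packet's arrival, and we move to that packet's service on the preceding link. The second kind of move preserves label $0$, by work conservation. The trace ends on link 1, at a packet $-j$ with $j\ge0$ that entered service when it was generated.

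Thus $D(u)=-jT+X(\gamma)$, where $\gamma$ is a path that may skip packets. If it changes packet $v$ times, it has $N+v$ services. It causes a violation when $X(\gamma)>d+(j-1)T+x$. For $j\ge1$ we have $1\le v\le j$, and there are at most $\binom{j-1}{v-1}N^v$ such paths. By (13), for large $d$ their total probability for a given $j$ is

$$O\Big(\psi e^{-x/2}\,(1/4+2z/d)^{j-1}\Big)=O\big(\psi e^{-x/2}2^{-j}\big).$$

We may therefore take limits term by term.

- By (12), the paths with $j=0$ and $j=1$ contribute asymptotically $\psi e^{-x}/z$ and $\psi e^{-x}$.
- A fixed path with $v<j$ contributes $o(\psi e^{-x})$, by (10).
- If $v=j\ge2$, packet $-j+1$ lies on the path, so it was not replaced at the source by packet $-j+2$. This forces the service of packet $-j$ on link 1 to last at most $2T$. By (10) and (11), such a path also contributes $o(\psi e^{-x})$.

Hence $\limsup V_L^*/q\le1+1/z$ for every $z>0$. Letting $z\to\infty$ and using $V^*_{wc}\le V_L^*$ completes the proof. ∎
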